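# THREE LINEAR EQUATIONS BREAK THE NON-ERGODIC ESTIMATES OF EVERY SMOOTH NONQUADRATIC PROXIMAL ALTERNATING DIRECTIONS METHOD IN THREE OR MORE VARIABLES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. For the proximal alternating directions method with quadratic proximal terms, the squared length of the $k$th step is nonincreasing and is at most $1/k$ times the squared initial distance to a solution. We ask when these estimates extend, up to a constant, to Li's method, which uses two Bregman functions. We fix two $C^\infty$ functions in at least three variables altogether, and feasible sets with nonempty interiors. We prove that either estimate holds uniformly over the problems if and only if both functions are quadratic on these sets. The constant may depend on the dimension and on the functions. The counterexamples are systems of three linear equations, which depend on $k$ and are started arbitrarily near a solution. In each fixed dimension at least six, for a $C^\infty$ function with positive definite Hessian on a compact convex body, the nonlinear proximal point algorithm satisfies the same estimates exactly when the graph of the function lies in a quadric.

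Key words and phrases: Alternating directions method, Bregman function, Non-ergodic convergence rate, Lower bound, Capture into resonance.

2020 *Mathematics Subject Classification.* Primary 65K15, 90C25. Secondary 37J40.

## 1. INTRODUCTION

Let $\mathbb X\subset\mathbb R^n$ and $\mathbb Y\subset\mathbb R^m$ be closed convex sets, let $f$ and $g$ be continuous monotone operators on them, and let $Ax+By=b$ be a system of $l$ linear equations. The associated structured variational inequality asks for $w^*\in\mathbb W=\mathbb X\times\mathbb Y\times\mathbb R^l$ such that

$$(w-w^*)^TQ(w^*)\ge0\quad\forall w\in\mathbb W,\qquad w=\begin{pmatrix}x\\y\\\lambda\end{pmatrix},\quad Q(w)=\begin{pmatrix}f(x)-A^T\lambda\\g(y)-B^T\lambda\\Ax+By-b\end{pmatrix}.\tag{1.1}$$

Li [12] solves (1.1) by the nonlinear proximal alternating directions method (NPADM). Given Bregman functions $\varphi,\psi$ and $r,s,\beta>0$, it passes from $w=w^k$ to the point $w^+=w^{k+1}\in\mathbb W$ satisfying, for all $x'\in\mathbb X$ and $y'\in\mathbb Y$,

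$$(x'-x^+)^T\{f(x^+)-A^T[\lambda-\beta(Ax^++By-b)]+r(\nabla\varphi(x^+)-\nabla\varphi(x))\}\ge0,\tag{1.2}$$

$$(y'-y^+)^T\{g(y^+)-B^T\lambda^++s(\nabla\psi(y^+)-\nabla\psi(y))\}\ge0,\tag{1.3}$$

$$\lambda^+=\lambda-\beta(Ax^++By^+-b).\tag{1.4}$$

Quadratic $\varphi$ and $\psi$ give the proximal method of He et al. [8]. The other ancestor of the NPADM is the nonlinear proximal point algorithm (NPPA) [6]. For a monotone operator $F$ on $\Omega$, a Bregman function $h$ and $c>0$, it reads

$$u^{k+1}\in\Omega,\qquad(u-u^{k+1})^T\{F(u^{k+1})+c(\nabla h(u^{k+1})-\nabla h(u^k))\}\ge0\quad\forall u\in\Omega.\tag{1.5}$$

Li proves convergence of the NPADM using the Bregman distance $D_\Phi$ of

$$\Phi(w)=r\varphi(x)+s\psi(y)+\tfrac1{2\beta}\|\lambda\|^2+\tfrac\beta2\|By\|^2,$$

and proposes the choice of $\varphi$ and $\psi$ for further study. In the quadratic case more than convergence is known. The non-ergodic estimates

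$$D_\Phi(w^{k+1},w^k)\le\frac Ck\,D_\Phi(w^*,w^0),\qquad k\ge1,\tag{1.6}$$

$$D_\Phi(w^{k+1},w^k)\le C\,D_\Phi(w^1,w^0),\qquad k\ge1,\tag{1.7}$$

hold with an absolute constant. For convex minimization, such estimates are due to He and Yuan [9] and, with two proximal terms, to Jin [11]. Lower bounds of the same order for the classical method are given in [5].

For Bregman distances there are ergodic and best-iterate bounds [7, 15], and local last-iterate rates under a growth condition at the solution [2]. The closest negative result is that of Cai et al. [4]. They show that optimistic multiplicative weights and related methods have no uniform last-iterate rate on $2\times2$ games, using equilibria that approach the boundary. Near an interior solution a smooth Bregman function with positive definite Hessian is almost quadratic, so one might expect (1.6) and (1.7) to survive there.

We show that they do not. Let $n+m\ge3$, let $\mathbb X,\mathbb Y$ have nonempty interiors, and fix $C^\infty$ functions $\varphi,\psi$ that are not both quadratic on these sets. Then no constant makes (1.6) or (1.7) true for all problems, even if $f=g=0$, $l=3$, and $w^0$ is restricted to an arbitrarily small neighbourhood of a suitable solution. The functions and the dimension are prescribed, and only the three equations and the starting point vary.

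The examples have three oscillating modes. The slowest one moves the ratio of the other two frequencies through a large integer $M$. Energy then passes to the fastest mode, and the steps become long late in the run. This mechanism is known in celestial mechanics as capture into resonance [1, 10], and the Hamiltonian nature of mirror dynamics is also known [3]. Our main task is to show that one nonzero third derivative produces such a resonance for every $M\ge4$, and that the discrete iteration follows it.

Section 2 collects preliminary facts. Section 3 analyses a model iteration. Section 4 applies it to the NPADM and the NPPA, and Section 5 states the limits of the results.

## 2. PRELIMINARIES

**Definition 2.1.** A *kernel* is a strictly convex $C^\infty$ function $h$ on an open convex set, called its zone. Its Bregman distance is $D_h(u,v)=h(u)-h(v)-\nabla h(v)^T(u-v)$.

Every $C^\infty$ Bregman function is a kernel. The gradient of a kernel is injective and hence an open map. By Sard's theorem, $\nabla^2h$ is therefore positive definite on a dense open subset of the zone.

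**Assumption A:** $n,m\ge1$, and $\mathbb X,\mathbb Y$ have nonempty interiors and lie in the zones of the kernels $\varphi,\psi$. These data and $r,s,\beta$ are fixed.

By strict monotonicity, each subproblem in (1.2)–(1.5) has at most one solution. We first record the known quadratic case, with a proof for monotone operators along the lines of [9, 11].

**Lemma 2.1.** *If $\varphi$ and $\psi$ are quadratic on $\mathbb X$ and $\mathbb Y$, then (1.6) and (1.7) hold with $C=1$.*

*Proof.* Let $G_x,G_y,G$ be the Hessians of $r\varphi,s\psi,\Phi$. Let $\bar w$ be the difference of two points and $\bar w^+$ the difference of their successors, and put $d=\bar w-\bar w^+$. Monotonicity gives

$$(\bar x^+)^T[G_xd_x+A^T(\bar\lambda^+-\beta Bd_y)]\ge0,\qquad(\bar y^+)^T[G_yd_y+B^T\bar\lambda^+]\ge0.\tag{2.1}$$

Adding these and using $A\bar x^++B\bar y^+=d_\lambda/\beta$, we obtain

$$\|\bar w\|_G^2-\|\bar w^+\|_G^2\ge\|d\|_G^2+2d_\lambda^TBd_y\ge\|d_y\|_{G_y}^2.\tag{2.2}$$

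Hence the $G$-norms of $d^k=w^k-w^{k+1}$ are nonincreasing. The second inequality in (2.1), with $\bar w=d^{j-1}$, gives $2(d_\lambda^j)^TBd_y^j\ge\|d_y^j\|_{G_y}^2-\|d_y^{j-1}\|_{G_y}^2$. Now sum (2.2) for $\bar w=w^j-w^*$, using its last member for $j=0$ and its middle member for $1\le j\le k$. The result is $\|w^0-w^*\|_G^2\ge\sum_{j=1}^k\|d^j\|_G^2\ge k\|d^k\|_G^2$. ∎

**Definition 2.2.** Suppose $\nabla^2h(u)\succ0$. We call $h$ *divisible at $u$* if there is a linear form $\mu$ such that $\nabla^3h(u)[d]^3=3\mu(d)\,d^T\nabla^2h(u)d$ for all $d$.

**Lemma 2.2.** *Suppose $\nabla^2h(u^*)\succ0$, put $\Sigma=\nabla^2h(u^*)^{-1}$, and let $E$ be a matrix with $E^T\Sigma E=I$. For small $\zeta$, define*

$$\nabla h(u(\zeta))=\nabla h(u^*)+E\zeta,\qquad U_E(\zeta)=D_h(u^*,u(\zeta)).$$

*Then $\nabla U_E(\zeta)=E^T(u(\zeta)-u^*)$ and*

$$U_E(\zeta)=\tfrac12\|\zeta\|^2-\tfrac16\nabla^3h(u^*)[\Sigma E\zeta]^3+O(\|\zeta\|^4).$$

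*If $h$ is not divisible at $u^*$, there is such an $E$ with two columns for which the cubic term is not divisible by $\|\zeta\|^2$.*

*Proof.* The gradient of $D_h(u^*,\cdot)$ at $u$ is $\nabla^2h(u)(u-u^*)$, and $u'(\zeta)=\nabla^2h(u)^{-1}E$. This gives the first formula, and expanding $u(\zeta)$ gives the second. If the last assertion failed, the function $d\mapsto\nabla^3h(u^*)[d]^3/d^T\nabla^2h(u^*)d$ would be linear on every plane through the origin, and hence linear. ∎

The next lemma is a form of the classical Maschke–Pick–Berwald theorem; see [14].

**Lemma 2.3.** *Let $\nabla^2h\succ0$ on an open convex subset of $\mathbb R^n$, $n\ge2$. The graph of $h$ over this set lies in a quadric if and only if $h$ is divisible at each of its points. In that case $\mu$ is the differential of $-\log\gamma$, where $\gamma=(\det\nabla^2h)^{-1/(n+2)}$.*

*Proof.* Divisibility means $h_{ijk}=h_{ij}\mu_k+h_{ik}\mu_j+h_{jk}\mu_i$. Contraction with the inverse Hessian gives the formula for $\mu$. The symmetry of $h_{ijkl}$ then gives

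$$h_{ik}\gamma_{jl}+h_{jk}\gamma_{il}=h_{il}\gamma_{jk}+h_{jl}\gamma_{ik}.$$

Another contraction yields $\gamma_{jl}=ah_{jl}$, and $a$ is constant by the symmetry of $\gamma_{jkl}$. Thus $\gamma=ah+L$ with $L$ affine. All third derivatives of $ah^2/2+Lh$ now vanish, so the graph lies in a quadric.

Conversely, suppose $ah^2/2+Lh$ is a polynomial of degree at most two, with $a$ constant, $L$ affine and $(a,L)\ne0$. Then $\tilde\gamma=ah+L$ is not identically zero, and it satisfies $\tilde\gamma h'''+3\tilde\gamma'h''=0$ along every line. By uniqueness for this linear equation, $\tilde\gamma$ vanishes nowhere. Divisibility follows. ∎

## 3. A MODEL ITERATION AND ITS MAIN PROPERTIES

Write $Z=(q,v)\in\mathbb R^3\times\mathbb R^3$ and $z_j=(q_j+iv_j)/\sqrt2$. Let $H$ be a real $C^\infty$ function near $0$ with Taylor series

$$H=|z_1|^2+|z_2|^2+|z_3|^2+H_3+H_4+\cdots,$$

where $H_j$ is homogeneous of degree $j$.

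**Condition B:** The restriction of $H_3$ to the $(q_1,q_2)$-plane is not divisible by $q_1^2+q_2^2$.

Fix an integer $M\ge4$ and put $W=\operatorname{diag}(1,M,\eta)$. A *model iteration* for $H$ is a map $Z\mapsto Z^+$, jointly smooth in $(Z,\eta)$ near $(0,0)$, such that

$$q^+-q=\eta W\nabla_vH(Z^+)+O(\eta^3),\qquad v^+-v=-\eta W\nabla_qH(Z^+)+O(\eta^3).\tag{3.1}$$

To first order it is a step of length $\eta$ of the system

$$\dot z_1=-i\,\partial H/\partial\bar z_1,\qquad\dot z_2=-iM\,\partial H/\partial\bar z_2,\qquad\dot z_3=0.\tag{3.2}$$

This system is Hamiltonian for the form $dq_1\wedge dv_1+M^{-1}dq_2\wedge dv_2$, with $z_3$ as a parameter.

We use its Birkhoff normal form [1]. Call a monomial resonant if it is invariant under $(z_1,z_2)\mapsto(e^{-it}z_1,e^{-iMt}z_2)$. For $d=3,\dots,M+1$ in turn, remove the nonresonant monomials of degree $d$ in $Z$ by the time-one flow of a polynomial of degree $d$ without resonant monomials. This changes $(z_1,z_2)$ canonically by $O(\|Z\|^2)$ and leaves $z_3$ fixed. With $I_j=|z_j|^2$, it gives

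$$H=|z_3|^2+I_1+I_2+\sum_{d=3}^{M+1}S_d(I_1,I_2,z_3)+2\operatorname{Re}(\kappa z_1^M\bar z_2)+O(\|Z\|^{M+2}),\tag{3.3}$$

where $S_d$ is a homogeneous polynomial of degree $d$ in $Z$. Writing $\partial_j=\partial/\partial I_j$, set

$$\chi(z_3)=(\partial_2-\partial_1)S_3,\qquad\tau=(\partial_2-\partial_1)^2S_4.$$

Here $\chi$ is a real linear form on $\mathbb C$ and $\tau$ is a real number.

**Lemma 3.1.** *Under Condition B, for every $M\ge4$ there is $\mathcal O\in SO(3)$ such that $\kappa$, $\tau$ and $\chi$ are all nonzero for the function $H(\mathcal Oq,v)$.*

*Proof.* These quantities are polynomials in the entries of $\mathcal O$, and $SO(3)$ is a connected analytic manifold. It suffices to show that none of them vanishes identically.

Let $\mathcal O_\alpha$ be the rotation that multiplies $\ell=q_1+iq_2$ by $e^{i\alpha}$. Then $H_j(\mathcal O_\alpha q,v)$ is a trigonometric polynomial in $\alpha$ of degree at most $j$. For $j=3$ the coefficient of $e^{3i\alpha}$ is $c_0\ell^3$, and $c_0\ne0$ by Condition B.

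The Poisson bracket of terms of degrees $j$ and $j'$ has degree $j+j'-2$. Hence each coefficient of degree $d$ in (3.3) is a universal linear combination of products of coefficients of $H_{j_1},\dots,H_{j_p}$ with $\sum(j_i-2)=d-2$. For such a product $\sum j_i\le3(d-2)$, with equality only if every $j_i=3$. The coefficient of $e^{3i(d-2)\alpha}$ is therefore obtained by normalizing the complex Hamiltonian $I_1+I_2+c_0\ell^3$, with $z_j$ and $\bar z_j$ treated as independent variables.

By homogeneity we may take $c_0=1/3$. The equations of motion become

$$\ddot q_1=-(q_1+\ell^2),\qquad\ddot q_2=-M^2(q_2+i\ell^2).\tag{3.4}$$

A term of frequency $\nu\ne\pm1,\pm M$ in $\ell^2$ produces the same term in $\ell$, multiplied by

$$T(\nu)=\frac1{\nu^2-1}+\frac{M^2}{M^2-\nu^2}.$$

Note that $T(0)=0$ and that $T(\nu)>0$ for $1<\nu<M$.

Suppose the coefficient of $z_1^M\bar z_2$ vanished for this Hamiltonian. Then $z_1=\zeta e^{-it}$, $\bar z_1=z_2=\bar z_2=0$ would solve the normalized equations modulo $\zeta^{M+1}$. This gives a solution of (3.4) modulo $\zeta^{M+1}$ that is a polynomial in $\zeta e^{-it}$. The coefficients of $\ell$ satisfy

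$$\ell_1=1/\sqrt2,\qquad\ell_j=T(j)\sum_{0<p<j}\ell_p\ell_{j-p}>0\quad(1<j<M).$$

At order $M$, however, the second equation of (3.4) requires $\sum_{0<p<M}\ell_p\ell_{M-p}=0$. This contradiction shows that $\kappa\not\equiv0$.

To compute $\tau$, use the solutions of the normal form truncated at degree four. They solve (3.4) through third order in the amplitudes. To first order they have

$$\ell=a_1\cos\theta_1+a_2\cos\theta_2,\qquad a_1^2=2I_1,\quad a_2^2=-2I_2,$$

with frequencies $\omega_1=1+\partial_1S_4$ and $\omega_2=M(1+\partial_2S_4)$. The second-order part of $\ell$ is

$$\tfrac12a_1^2T(2)\cos2\theta_1+\tfrac12a_2^2T(2M)\cos2\theta_2+a_1a_2\sum_\pm T(M\pm1)\cos(\theta_2\pm\theta_1).$$

Put $T_*=T(M+1)+T(M-1)$. Comparing the third-order coefficients of $\cos\theta_1$ and $\cos\theta_2$ in (3.4), we find

$$\partial_1S_4=\tfrac12T(2)I_1-T_*I_2,\qquad\partial_2S_4=\tfrac12T(2M)I_2-T_*I_1.$$

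Thus $(\partial_2-\partial_1)^2S_4=\tfrac12T(2)+\tfrac12T(2M)+2T_*$. This is positive, since $T(2)>4/3$, $T(2M)>-1/3$ and $T_*>2M^2/(4M^2-1)$. Hence $\tau\not\equiv0$.

Finally, take $\mathcal Oq=\mathcal O_\alpha(q_3,q_1,q_2)^T$. The coefficient of $e^{3i\alpha}$ in the cubic term is now $c_0(q_3+iq_1)^3$, whose resonant part is $c_0(q_3^3-3q_3I_1)$. Its contribution to $\chi$ is $3c_0q_3$, so $\chi\not\equiv0$. ∎

For the rest of this section we assume that $\kappa,\tau,\chi$ are nonzero. After rotating the normal form coordinate $z_2$, we may also assume that $\kappa$ is real and $\kappa\tau<0$.

For small $R>0$, replace $(z_1,z_2,z_3)$ by $(Rz_1,Rz_2,R\sigma)$ and put $\varepsilon=R^{M-1}$. In these variables the Hamiltonian of (3.2) is

$$K=H/R^2-|\sigma|^2=K_0+2\varepsilon\kappa\operatorname{Re}(z_1^M\bar z_2)+O(\varepsilon R),\qquad K_0=I_1+I_2+\sum_{d=3}^{M+1}R^{d-2}S_d.$$

Error terms in $R$ have constants that may depend on $H$ and $M$. Here and in the next proof they are smooth, and their derivatives of any fixed order obey the same bounds. Let $\mathcal E$ denote the value of $K$, so that $J=(\mathcal E,\sigma)$ is conserved by (3.2). Put

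$$\mathcal D=\{J:\ 1/4\le\mathcal E\le2,\ |\sigma|\le2\},\qquad\rho_1=(8M)^{-1/2}.$$

**Lemma 3.2.** *For small $R$ there is a compact set $\mathcal K\subset\mathcal D$ with the following properties. For $J$ in a neighbourhood of $\mathcal K$ there are a periodic orbit $\Gamma_J$ of (3.2) at the level $J$ and a number $\rho(J)>0$, both smooth in $J$, such that:*

*(i) $I_2=\rho(J)^2+O(R)$ on $\Gamma_J$, and the two nontrivial Floquet multipliers are nonreal and have modulus one.*

*(ii) $\rho\le\rho_1$ on $\mathcal K$, with equality at boundary points of $\mathcal K$ that are interior to $\mathcal D$.*

*(iii) If $J\in\mathcal D$ and $\chi(\sigma)/\kappa\le-\sqrt R$, then $J\in\mathcal K$ and $\rho(J)=O(R)$. If $\chi(\sigma)/\kappa\ge\sqrt R$, then $J\notin\mathcal K$.*

*Proof.* Write $z_1=\sqrt{I_1}e^{-i\theta}$ and $z=e^{iM\theta}z_2$. We work in a small neighbourhood of $\{J\in\mathcal D,\ |z|\le\rho_1\}$, where $(\theta,J,z)$ are coordinates.

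Let $\delta(|z|^2,J)$ be the value of $\partial_2K_0/\partial_1K_0-1$ on $K_0=\mathcal E$. Since $S_3$ is affine in $(I_1,I_2)$,

$$\delta=R\chi(\sigma)+O(R^2),\qquad\partial\delta/\partial(|z|^2)=R^2\tau+O(R^3).\tag{3.5}$$

From (3.2),

$$\dot\theta=\partial_1K_0+\varepsilon\kappa MI_1^{M/2-1}\operatorname{Re}z+O(\varepsilon R),$$

$$\dot z=iM(\dot\theta-\partial_2K_0)z-iM\varepsilon\kappa I_1^{M/2}+O(\varepsilon R).$$

Put $I=\mathcal E-|z|^2$ and $V(z)=I^{M/2}-MI^{M/2-1}(\operatorname{Re}z)z$. Then

$$dz/d\theta=-iM(\delta z+\varepsilon\kappa V(z))+O(\varepsilon R).$$

For $0\le\theta\le2\pi$, the flow of $-iM\delta z$ is within $O(R)$ of the identity. By variation of constants, the return map from $\theta=0$ to $\theta=2\pi$ is

$$P(z)=e^{-2\pi iM\delta}z-2\pi iM\varepsilon\kappa V(z)+O(\varepsilon R).$$

Its fixed points are the zeros of

$$\Psi(z)=\frac{e^{\pi iM\delta}(P(z)-z)}{2\pi iM\varepsilon\kappa}=\Lambda(|z|^2)z-V(z)+O(R),\qquad\Lambda=-\frac{\sin(\pi M\delta)}{\pi M\varepsilon\kappa}.$$

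The function $\Lambda$ is real. By (3.5) and $\kappa\tau<0$ it is increasing in $|z|^2$, and

$$\Lambda=-R^{2-M}\bigl(\chi(\sigma)/\kappa+O(R)\bigr).\tag{3.6}$$

Set $z=\rho e^{i\alpha}$. The imaginary part of $e^{-i\alpha}\Psi$ is $I^{M/2}\sin\alpha+O(R)$, uniformly down to $\rho=0$. It vanishes on a smooth graph $\alpha=\alpha(\rho,J)=O(R)$. On this graph the real part equals $\Lambda\rho-d(\rho)$, where

$$d(\rho)=(\mathcal E-\rho^2)^{M/2-1}\bigl(\mathcal E-(M+1)\rho^2\bigr)+O(R).$$

Since $(M+1)\rho_1^2\le5/32<1/4$, the function $d$ has a positive lower bound independent of $R$, and $d'\le O(R)$. Therefore

$$\Xi(\rho,J)=\Lambda(\rho^2)-d(\rho)/\rho$$

has $\partial_\rho\Xi>0$ and tends to $-\infty$ as $\rho\to0$.

Define $\mathcal K=\{J\in\mathcal D:\Xi(\rho_1,J)\ge0\}$. Let $\rho(J)$ be the unique zero of $\Xi$, and let $\Gamma_J$ be the orbit of the resulting fixed point. The implicit function theorem gives smoothness. Assertion (ii) follows from the definition, (iii) follows from (3.6) and $M\ge4$, and the formula for $I_2$ follows from $dz/d\theta=O(R)$.

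At the fixed point, the Jacobian determinant computed in polar coordinates is

$$\det\Psi'=(I^{M/2}+O(R))\,\partial_\rho\Xi>0.$$

Multiplication by a nonzero complex number preserves orientation, so $\det(P'-\mathrm{Id})>0$. The return map of a Hamiltonian flow on an energy level preserves area, so $\det P'=1$ and hence $\operatorname{tr}P'<2$. Also $P'=\mathrm{Id}+O(R)$. Thus $0<\operatorname{tr}P'<2$, which proves (i). ∎

We next show that the discrete iteration follows these orbits. Write $J^k=J(Z^k)$.

**Lemma 3.3.** *Fix a model iteration, a small $R$ and $J^0\in\mathcal K$. For all small $\eta$ there is a point $Z^0$ at the level $J^0$ such that*

$$\operatorname{dist}(Z^k,\Gamma_{J^k})=O(\eta),\qquad J^{k+1}-J^k=O(\eta^2),$$

*as long as $k\eta^2\le2$ and $J^0,\dots,J^k\in\mathcal K$. The constants may depend on $R$.*

*Proof.* By Lemma 3.2(i), $P'$ has an eigenvector $(1,\zeta)$ with $\operatorname{Im}\zeta>0$ that is smooth in $J$. Floquet's theorem therefore gives smooth coordinates $(\theta,J,\xi)$, with $\xi\in\mathbb C$ and $\xi=0$ on $\Gamma_J$, in which (3.2) reads

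$$\dot\theta=\omega(\theta,J)+O(|\xi|),\qquad\dot\xi=i\nu(J)\omega(\theta,J)\xi+O(|\xi|^2),\qquad\dot J=0.$$

Here $\omega>0$, and $\nu$ is real and not an integer. The model iteration consequently satisfies $\theta^+=\theta+\eta\omega+O(\eta|\xi|+\eta^2)$, $J^+=J+O(\eta^2)$, and

$$\xi^+=(1+i\eta\nu\omega)\xi+\eta^{j+1}a(\theta,J)+O(\eta|\xi|^2+\eta^2|\xi|+\eta^{j+2})\tag{3.7}$$

with $j=1$ and a smooth function $a$.

Because $\nu\notin\mathbb Z$, the equation $\omega(\partial_\theta p-i\nu p)=a$ has a unique $2\pi$-periodic solution $p(\theta,J)$, which is smooth. Replacing $\xi$ by $\xi-\eta^jp$ cancels the term $\eta^{j+1}a$. By smoothness in $\eta$, the new coordinate satisfies (3.7) with $j+1$ in place of $j$. After two replacements, which change $\xi$ by $O(\eta)$, we have

$$|\xi^+|\le(1+C_1\eta^2+C_1\eta|\xi|)|\xi|+C_1\eta^4.$$

Start from $\xi^0=0$. As long as $|\xi|\le\eta$ and $k\eta^2\le2$, this gives $|\xi^k|\le2C_1e^{4C_1}\eta^2$. For small $\eta$ the bound is less than $\eta$, and induction completes the proof. ∎

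**Lemma 3.4.** *Fix a model iteration. For all sufficiently small $R$ and then all sufficiently large $N$, the iteration with $\eta^2=0.9/N$ has an orbit $Z^0,\dots,Z^{N+1}$ such that, in the original variables,*

$$\|Z^k\|\le3R,\qquad\|Z^1-Z^0\|^2\le\frac{3R^2}N,\qquad\|Z^{N+1}-Z^N\|^2\ge\frac{MR^2}{5N}.\tag{3.8}$$

*Proof.* Since $\chi\ne0$, we can choose $\sigma^0$ with $|\sigma^0|=1$ and $\chi(e^{-it}\sigma^0)/\kappa=c_1\sin(t-1)$, where $c_1>0$. By Lemma 3.2(iii), $J^0=(1,\sigma^0)\in\mathcal K$.

Take the orbit of Lemma 3.3 and put $t_k=k\eta^2$. Let $k_*$ be the largest $k$ such that $t_k\le2$ and $J^0,\dots,J^k\in\mathcal K$. We take $\eta$ so small that the errors in $\eta$ are absorbed in the terms $O(R)$ below.

For $k\le k_*$, (3.1) gives $\sigma^{k+1}=\sigma^k-i\eta^2(\sigma^k+O(R))$. Hence $\sigma^k=e^{-it_k}\sigma^0+O(R)$. By Lemma 3.2(iii), there is a constant $C_2$ independent of $R$ such that

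$$t_{k_*}\le1+C_2\sqrt R,\qquad\rho(J^k)=O(R)\ \text{ if }\ k\le k_*\text{ and }t_k\le1-C_2\sqrt R.\tag{3.9}$$

Next, (3.1) and Lemma 3.2(i) give

$$\tfrac12\|Z^{k+1}-Z^k\|^2=\eta^2R^2\bigl(I_1+M^2I_2+O(R)\bigr)=\eta^2R^2\bigl(\mathcal E^k+(M^2-1)\rho(J^k)^2+O(R)\bigr).\tag{3.10}$$

The skew structure of (3.1) implies $\nabla H(Z^{k+1})^T(Z^{k+1}-Z^k)=O(\eta^3)$. By Taylor's formula at $Z^{k+1}$, the decrease $H(Z^k)-H(Z^{k+1})$ is therefore also given by the right side of (3.10).

Sum these decreases, using $H/R^2=\mathcal E+|\sigma|^2$ and $|\sigma^k|=1+O(R)$. By (3.9), the terms containing $\rho$ contribute $O(\sqrt R)$. We get

$$\mathcal E^k=1-\eta^2\sum_{j<k}\mathcal E^j+O(\sqrt R),$$

and Gronwall's inequality yields $\mathcal E^k=e^{-t_k}+O(\sqrt R)$.

Thus $0.3\le\mathcal E^k\le1.1$, and $J^k$ stays away from the boundary of $\mathcal D$. By (3.9), $J^{k_*+1}\notin\mathcal K$. Lemma 3.2(ii) then gives $\rho(J^{k_*})=\rho_1+O(\eta^2)$. Using (3.9) again, we obtain $t_{k_*}=1+O(\sqrt R)$. In particular $k_*\ge N$ and $t_{k_*-N}\le0.2$.

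Restart the numbering at $k_*-N$. The first bound in (3.8) follows from $\|Z\|^2=2R^2(\mathcal E+|\sigma|^2+O(R))$. The other two follow from (3.10), because $\rho=O(R)$ at the first step and $\rho^2=1/(8M)+O(R)$ at the last. ∎

## 4. FAILURE OF THE NON-ERGODIC ESTIMATES

We now realize the model iteration by the NPADM.

**Theorem 4.1.** *Let Assumption A hold and let $n+m\ge3$. Let $(x^*,y^*)$ be an interior point of $\mathbb X\times\mathbb Y$ at which $\nabla^2\varphi$ and $\nabla^2\psi$ are positive definite and $\nabla^3\varphi$, $\nabla^3\psi$ are not both zero. Fix $C>0$ and a neighbourhood $\mathcal V$ of $w^*=(x^*,y^*,0)\in\mathbb R^{n+m+3}$.*

*For every sufficiently large $N$ there is a problem (1.1) with $f=g=0$, $l=3$ and solution $w^*$, on which the NPADM has iterates $w^0,\dots,w^{N+1}\in\mathcal V$ satisfying*

$$D_\Phi(w^{N+1},w^N)>C\max\Bigl\{\frac{D_\Phi(w^*,w^0)}N,\ D_\Phi(w^1,w^0)\Bigr\},\qquad\|Q(w^{N+1})\|^2>\frac CN\|w^0-w^*\|^2.$$

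*Proof.* Put $u=(x,y)$, $h(u)=r\varphi(x)+s\psi(y)$ and $u^*=(x^*,y^*)$. The matrix $\Sigma=\nabla^2h(u^*)^{-1}$ is block diagonal. Choose $E=(e_1,e_2,e_3)$ with $E^T\Sigma E=I$ and each column in a single block. We may require that $\nabla^3h(u^*)[\Sigma e_1]^3\ne0$ and that $e_1,e_2$ lie in different blocks. With the notation of Lemma 2.2, set

$$H(q,v)=U_E(q)+\tfrac12\|v\|^2.$$

On the $(q_1,q_2)$-plane, $H_3=t_1q_1^3+t_2q_2^3$ with $t_1,t_2$ real and $t_1\ne0$. This polynomial does not vanish at $(1,i)$, so Condition B holds.

Given $M\ge4$, replace $E$ by $E\mathcal O$, with $\mathcal O$ from Lemma 3.1. Let $\Pi_x,\Pi_y$ be the projections onto the two blocks. The range of $E$ is unchanged and is invariant under $\Pi_x$, so $\Pi_xE=E\Pi$ for a $3\times3$ matrix $\Pi$. Define

$$(A\ \ B)=\eta\beta^{-1/2}WE^T,\qquad b=Ax^*+By^*,\qquad w(Z)=(u(q),\sqrt\beta\,v).$$

At interior points, (1.2) and (1.3) with $f=g=0$ amount to

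$$\nabla h(u^+)-\nabla h(u)=(A\ \ B)^T\lambda^++\beta\,\Pi_x(A\ \ B)^T(A\ \ B)\Pi_y(u^+-u).$$

By Lemma 2.2, the step $w(Z)\mapsto w(Z^+)$ therefore satisfies (1.2)–(1.4) if

$$q^+=q+\eta Wv^++\eta^2\Pi W^2E^T\Pi_y\bigl(u(q^+)-u(q)\bigr),\qquad v^+=v-\eta W\nabla U_E(q^+).\tag{4.1}$$

The implicit function theorem solves (4.1) smoothly near $(Z,\eta)=(0,0)$. By uniqueness in the subproblems, the solution is the NPADM step. Since $q^+-q=O(\eta)$, the term containing $\Pi$ is $O(\eta^3)$. Hence (4.1) is a model iteration.

Take the orbit of Lemma 3.4, with $R$ so small that its image lies in $\mathcal V$. For small $R$ and $\eta$, the quantities

$$D_\Phi(w(Z),w(Z')),\qquad\|w(Z)-w(Z')\|^2,\qquad\|Z-Z'\|^2$$

are comparable with constants that depend only on $\Sigma$ and $\beta$. In particular, these constants do not depend on $M$. Moreover,

$$Q(w(Z))=\bigl(-\eta EWv,\ \eta\beta^{-1/2}W\nabla U_E(q)\bigr),$$

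so $\|Q(w^{N+1})\|$ is comparable in the same sense with $\|Z^{N+1}-Z^N\|$, up to $O(\eta^3)$. By (3.8), each required inequality holds with $c_2M$ in place of $C$, where $c_2>0$ depends only on $\Sigma$ and $\beta$. It remains to take $M>C/c_2$. ∎

This gives the classification for the NPADM.

**Theorem 4.2.** *Let Assumption A hold and let $n+m\ge3$. The following are equivalent.*

*(i) $\varphi$ is quadratic on $\mathbb X$ and $\psi$ is quadratic on $\mathbb Y$.*

*(ii) Both (1.6) and (1.7) hold with $C=1$ for all solvable problems (1.1) and all starting points.*

*(iii) One of (1.6), (1.7) holds with some finite $C$ for all solvable problems with $f=g=0$ and $l=3$ and all starting points.*

*Proof.* Lemma 2.1 gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is clear. If (i) fails, one of the third derivatives is nonzero on an open subset of its feasible set. The Hessians are positive definite on dense sets, so Theorem 4.1 applies and (iii) fails. ∎

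The product structure entered only through Condition B and the realization (4.1). For the NPPA, which has a single kernel, the exceptional class is larger.

**Theorem 4.3.** *Let $n\ge6$ and $c>0$. Let $\Omega\subset\mathbb R^n$ be a compact convex set with nonempty interior in the zone of a kernel $h$, and let $\nabla^2h\succ0$ on $\Omega$. Consider the estimates*

$$kD_h(u^{k+1},u^k)\le CD_h(u^*,u^0),\qquad D_h(u^{k+1},u^k)\le CD_h(u^1,u^0)\tag{4.2}$$

*for (1.5), where $u^*$ solves the variational inequality for $F$ on $\Omega$. If the graph of $h$ over $\Omega$ lies in a quadric, both hold for all continuous monotone $F$, with $C$ depending only on $h$ and $\Omega$. Otherwise neither holds with any $C$, even for affine skew-symmetric $F$.*

*Proof.* Suppose the graph does not lie in a quadric. By Lemma 2.3, $h$ is not divisible at some interior point $u^*$. Complete the two columns from Lemma 2.2 to a matrix $E=(E_q\ \ E_v)$ with $3+3$ columns and $E^T\Sigma E=I$. Then $H=U_E$ satisfies Condition B. Replace $E_q$ by $E_q\mathcal O$ as in Lemma 3.1, and put

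$$F(u)=c\eta\,(E_vWE_q^T-E_qWE_v^T)(u-u^*).$$

On the points $u(Z)$, the iteration (1.5) is (3.1) without error terms. As in Theorem 4.1, Lemma 3.4 with large $M$ contradicts both estimates.

Now suppose the graph lies in a quadric. Put $p^k=\nabla h(u^{k-1})-\nabla h(u^k)$ and $d=u^k-u^{k+1}$. We may assume $d\ne0$. Adding two consecutive instances of (1.5) gives $(p^k)^Td\ge(p^{k+1})^Td$.

Let $|\cdot|_k$ be the norm defined by $\nabla^2h(u^k)$, and let $a_k$ be the dual norm of $p^k$. Put $t=3\mu(d)$, with $\mu$ evaluated at $u^{k+1}$. By Taylor's formula, up to errors $O(\|d\|^2)$,

$$\frac{|d|_k^2}{|d|_{k+1}^2}=1+t,\qquad\frac{a_{k+1}^2}{|d|_{k+1}^2}=1+t,\qquad\frac{(p^{k+1})^Td}{|d|_{k+1}^2}=1+\frac t2.$$

These ratios are also bounded above and away from zero on $\Omega$. The Cauchy–Schwarz inequality and Lemma 2.3 now give

$$\log\frac{a_{k+1}}{a_k}\le\log\frac{a_{k+1}|d|_k}{(p^{k+1})^Td}=\frac t2+O(\|d\|^2)=\frac32\log\frac{\gamma(u^{k+1})}{\gamma(u^k)}+O(\|d\|^2).$$

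The three-point identity and (1.5) give $\sum_kD_h(u^{k+1},u^k)\le D_h(u^*,u^0)$. Hence the errors above have a sum bounded in terms of $h$ and $\Omega$, while the main terms telescope. It follows that $D_h(u^{k+1},u^k)\le CD_h(u^{j+1},u^j)$ for all $j\le k$. Taking $j=0$ gives the second estimate in (4.2), and summing over $j$ gives the first. ∎

**Remark 4.1.** The negative part of Theorem 4.3 also holds for the mirror-prox method [13] with any fixed step length $1/c$. On the same examples, with $\mathcal F=(W\nabla_vH,-W\nabla_qH)$, its step is $Z^+=Z+\eta\mathcal F(Z+\eta\mathcal F(Z))$. This satisfies (3.1), so Lemma 3.4 applies.

## 5. CONCLUDING REMARKS

In three or more variables, every smooth nonquadratic choice of Bregman functions in the NPADM loses both non-ergodic estimates of the quadratic method, already on three linear equations.

The lower bound is a worst-case statement. The equations depend on $N$, and the initial distance shrinks as the constant $C$ grows. We therefore exclude bounds proportional to $D_\Phi(w^*,w^0)/k$, but we do not exclude a bound $C/k$ that ignores the initial distance, nor a rate with a smaller exponent. The construction needs three modes and high-order derivatives. It leaves open the case $n=m=1$, the NPPA in dimensions two to five, and kernels of finite smoothness.

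## REFERENCES

[1] V.I. ARNOLD, V.V. KOZLOV and A.I. NEISHTADT, *Mathematical Aspects of Classical and Celestial Mechanics*, 3rd ed., Springer (2006).

[2] W. AZIZIAN, F. IUTZELER, J. MALICK and P. MERTIKOPOULOS, The rate of convergence of Bregman proximal methods: Local geometry vs. regularity vs. sharpness, arXiv:2211.08043.

[3] J.P. BAILEY and G. PILIOURAS, Multi-agent learning in network zero-sum games is a Hamiltonian system, *Proc. AAMAS* (2019).

[4] Y. CAI, G. FARINA, J. GRAND-CLÉMENT, C. KROER, C.-W. LEE, H. LUO and W. ZHENG, Fast last-iterate convergence of learning in games requires forgetful algorithms, arXiv:2406.10631.

[5] K. CHEN, D. SUN, Y. YUAN, G. ZHANG and X. ZHAO, ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound, arXiv:2608.16610.

[6] J. ECKSTEIN, Nonlinear proximal point algorithms using Bregman functions, with applications to convex programming, *Math. Oper. Res.*, **18**(1993), pp. 202–226.

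[7] M.L.N. GONÇALVES, J.G. MELO and R.D.C. MONTEIRO, Extending the ergodic convergence rate of the proximal ADMM, arXiv:1611.02903.

[8] B.S. HE, L.-Z. LIAO, D.R. HAN and H. YANG, A new inexact alternating directions method for monotone variational inequalities, *Math. Program.*, **92**(2002), pp. 103–118.

[9] B.S. HE and X.M. YUAN, On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers, *Numer. Math.*, **130**(2015), pp. 567–577.

[10] J. HENRARD, Capture into resonance: an extension of the use of adiabatic invariants, *Celestial Mech.*, **27**(1982), pp. 3–22.

[11] Q. JIN, On convergence rates of proximal alternating direction method of multipliers, arXiv:2310.06211.

[12] M. LI, A nonlinear proximal alternating directions method for structured variational inequalities, *Aust. J. Math. Anal. Appl.*, **4**(2007), no. 2, Article 15, pp. 1–9.

[13] A. NEMIROVSKI, Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, *SIAM J. Optim.*, **15**(2004), pp. 229–251.

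[14] K. NOMIZU and T. SASAKI, *Affine Differential Geometry*, Cambridge University Press (1994).

[15] H. WANG and A. BANERJEE, Bregman alternating direction method of multipliers, arXiv:1306.3203.
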